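\documentclass[leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sum}{\sum_{n=0}^\infty}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\title{Telescoping Sums, Cauchy Transforms, and Quadratic $q$-Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using one telescoping sum, we give a short proof of the theorem of Bryc and Ismail which describes the $q$-exponential families with variance function $1+am+bm^2$, where $|q|<1$ and $b>-1+\max\{q,0\}$. The sum expands the Cauchy kernel in the densities of the family. Each density has integral one, so the Cauchy transform of the generating measure follows at once, and Stieltjes inversion describes the measure. The proof needs no orthogonal polynomials, no asymptotics, and no $q$-series summation theorems. We close with comments on the case $q=0$ and on the explicit density.
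\end{abstract}

\noindent
\fbox{\begin{minipage}{4.5in}
{\it Running Title}. Quadratic $q$-Exponential Families \vskip2pt

\noindent
{\it Mathematics Subject Classification}. Primary: 62E10 Secondary: 33D45, 44A15 \vskip2pt

\noindent
{\it Key words and phrases}. Variance function, $q$-derivative, Cauchy transform, Stieltjes inversion, Al-Salam--Chihara measure
\end{minipage}}
\bigskip

\section{Introduction}

\subsection{Exponential and $q$-Exponential Families}
W. Bryc and M. E. H. Ismail \cite{BI} studied families of probability measures $w(m,u)\mu(du)$ whose densities solve
\begin{equation}\label{qde}
D_{q,m}\,w(m,u)=\frac{u-m}{V(m)}\,w(m,u),
\qquad\text{where}\quad
D_{q,m}F(m):=\frac{F(m)-F(qm)}{(1-q)m}.
\end{equation}
The measure with index $m$ then has mean $m$ and variance $V(m)$. As $q\to1$, equation \eqref{qde} turns into the differential equation of May's approximation operators \cite{May} and of natural exponential families. In that setting the quadratic variance functions were classified by Ismail and May \cite{IM} and by Morris \cite{Mor}.

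The counterpart for $|q|<1$ is \cite[Theorem 3.2]{BI}. For $V(m)=1+am+bm^2$ with $b>-1+\max\{q,0\}$, and for a compactly supported $\mu$, it gives $w$ as an infinite product, shows that $\mu$ is unique, locates the absolutely continuous part of $\mu$, and excludes atoms when $a^2<4b$. We reprove all of this in Theorem \ref{T}.

\subsection{Al-Salam--Chihara Polynomials}
The product formula is immediate, so the substance of the theorem is the description of $\mu$. In \cite{BI} the product is recognized as the generating function of the polynomials of Al-Salam and Chihara \cite{AC}. This identifies $\mu$ as their orthogonality measure, whose properties are then quoted from \cite{AI} and \cite{AW}.

Askey and Ismail \cite[Chapter 3]{AI} obtain that measure from Darboux's asymptotic method, Markov's theorem on continued fractions, and Stieltjes inversion. Askey and Wilson \cite{AW} evaluate a $q$-beta integral and find the atoms as residues. A short derivation is due to Berg and Ismail \cite[Section 2]{BeI}. It starts from the orthogonality relation of the $q$-Hermite polynomials, applies the $q$-binomial and $q$-Chu--Vandermonde sums, and treats a range of parameters in which there are no atoms.

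\subsection{The Cauchy Kernel}
For $q=0$ a direct argument is known, see \cite[Section 4]{BI} and \cite[Theorems 3.1 and 3.2]{Bry}. In that case $w(m,u)$ is a multiple of a Cauchy kernel $1/(z-u)$, so the condition $\int w(m,u)\mu(du)=1$ already gives the Cauchy transform of $\mu$.

We extend this argument to all $|q|<1$ by writing $1/(z-u)$ as a series in $w(m,u),w(qm,u),w(q^2m,u),\dots$. The series is a rearranged form of Newton's interpolation series for the Cauchy kernel; expansions of this kind occur in the $q$-Taylor theory of Ismail and Stanton \cite{IS03}. What we add is the observation that integrating it against the unknown measure $\mu$ replaces the theory described above. The resulting series never has to be summed, and negative $q$ and measures with atoms need no separate treatment.

\subsection{Notation}
Throughout, $-1<q<1$ and $q^0=1$. As in \cite{GR}, we write
$$
(x;q)_\infty:=\prod_{k=0}^\infty(1-xq^k),\qquad
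(x_1,\dots,x_j;q)_\infty:=\prod_{i=1}^j(x_i;q)_\infty,\qquad
[n]_q:=\frac{1-q^n}{1-q}.
$$
Thus $D_{q,m}$ acts on power series by $m^n\mapsto[n]_q\,m^{n-1}$.

The Cauchy transform of a probability measure $\mu$ on $\R$ is
$$
G_\mu(z):=\int\frac{\mu(du)}{z-u}.
$$
Apart from elementary complex analysis, our proof uses only the Stieltjes inversion formula: the measures $-\pi^{-1}\im G_\mu(x+i\varepsilon)\,dx$ converge weakly to $\mu$ as $\varepsilon\downarrow0$. Hence $G_\mu$ determines $\mu$. Moreover, if $G_\mu$ extends continuously from the upper half-plane to an open set $U\subset\R$, then on $U$ the measure $\mu$ has the density $-\pi^{-1}\im G_\mu(x)$.

\section{Quadratic Variance Functions with $|q|<1$}

We work with the following notion.

\begin{definition}[{\cite[Definition 3.1]{BI}}]
Let $A<0<B$, let $V>0$ on $(A,B)$, and let $\mu$ be a measure on $\R$ with compact support. Probability measures $w(m,u)\mu(du)$, $m\in(A,B)$, form a \emph{$q$-exponential family with variance function $V$} if, for every $u\in\supp\mu$, equation \eqref{qde} holds for $m\neq0$ and $\lim_{t\to0}w(t,u)=w(0,u)=1$.
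\end{definition}

Equation \eqref{qde} links $m$ to $qm$. As in \cite{BI}, it is understood to hold at all the nonzero points $m,qm,q^2m,\dots$, also when $q<0$; in particular $V$ does not vanish at these points.

\begin{thm}[{Bryc and Ismail \cite[Theorem 3.2]{BI}}]\label{T}
Let $|q|<1$, $a\in\R$ and $b>-1+\max\{q,0\}$. Put
$$
c:=b+1-q>0,\qquad I:=\left(\frac{a-2\sqrt c}{1-q},\ \frac{a+2\sqrt c}{1-q}\right).
$$
Every $q$-exponential family with variance function $V(m)=1+am+bm^2$ has the following properties.
\begin{enumerate}
\item[\rm(i)] For $m\in(A,B)$ and $u\in\supp\mu$,
$$
w(m,u)=\prod_{k=0}^\infty\frac{1+amq^k+bm^2q^{2k}}{1+(a-(1-q)u)mq^k+cm^2q^{2k}}.
$$
\item[\rm(ii)] $\mu$ is a probability measure, and $a,b,q$ determine it uniquely.
\item[\rm(iii)] $\mu$ is the sum of an absolutely continuous measure $f(x)\,dx$ and at most finitely many atoms. The density $f$ vanishes outside $I$ and is positive at all but finitely many points of $I$.
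\item[\rm(iv)] If $a^2<4b$, then $\mu$ has no atoms.
\end{enumerate}
\end{thm}

The idea is visible in the classical case. For real $z$ to the right of $\supp\mu$, the formula $1/(z-u)=\int_0^\infty e^{\theta u}e^{-\theta z}\,d\theta$ writes the Cauchy kernel as a mixture of exponential densities. It comes from integrating the derivative of the ratio $e^{\theta u}/e^{\theta z}$ between the place where the ratio is $1$ and the place where it is $0$. We do the same with $w(t,u)/w(t,z)$, summing differences in place of integrating a derivative.

\begin{proof}[Proof of Theorem \ref{T}]
Let
$$
Q(t,u):=V(t)+(1-q)t(t-u)=1+(a-(1-q)u)t+ct^2,
$$
$$
\Phi(t):=\prod_{k=0}^\infty V(q^kt),\qquad P(t,u):=\prod_{k=0}^\infty Q(q^kt,u).
$$
Both products are entire functions, equal to $1$ at $t=0$.

\medskip\noindent\emph{Step 1: the product.}
Equation \eqref{qde} says that $V(m)w(qm,u)=Q(m,u)w(m,u)$. Iterating it and using $w(q^nm,u)\to1$, we get $\Phi(m)=P(m,u)w(m,u)$. Since $\Phi(m)\ne0$, this is (i). All members of the family have mass one, so
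\begin{equation}\label{mass}
\int\frac{\mu(du)}{P(t,u)}=\frac1{\Phi(t)},\qquad t\in(A,B).
\end{equation}
The case $t=0$ shows that $\mu$ is a probability measure.

\medskip\noindent\emph{Step 2: the telescoping sum.}
Define
$$
z(m):=\frac{a+cm+1/m}{1-q},\qquad\text{so that}\qquad Q(t,z(m))=(1-t/m)(1-cmt).
$$
Let $m\neq0$ be real and so small that $t\in(A,B)$ and $P(t,u)\ge1/2$ for all $t\in[-|m|,|m|]$ and $u\in\supp\mu$. Write $z=z(m)$. Then $P(m,z)=0$, and so $z\notin\supp\mu$. From $P(t,\cdot)=Q(t,\cdot)P(qt,\cdot)$ and $Q(t,u)-Q(t,z)=(1-q)t(z-u)$ we get
$$
\frac{P(qt,z)}{P(qt,u)}-\frac{P(t,z)}{P(t,u)}=(1-q)\,t\,(z-u)\,\frac{P(qt,z)}{P(t,u)}.
$$
Sum over $t=q^nm$, $n\ge0$. The left side telescopes to $1-0$, and therefore
$$
\frac1{z-u}=(1-q)m\Sum q^n\,\frac{P(q^{n+1}m,z)}{P(q^nm,u)},
$$
uniformly for $u\in\supp\mu$. The numerators are $P(q^{n+1}m,z)=(q^{n+1},cm^2q^{n+1};q)_\infty$. Integrating with the help of \eqref{mass}, we obtain
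\begin{equation}\label{G}
G_\mu(z(m))=g(m),\qquad
g(m):=(1-q)m\Sum q^n\,\frac{(q^{n+1},cm^2q^{n+1};q)_\infty}{\Phi(q^nm)}.
\end{equation}
Since $\Phi(m)/\Phi(q^nm)=\prod_{k<n}V(q^km)$, the terms of the series for $\Phi(m)g(m)$ are entire in $m$, and they are $O(|q|^n)$ uniformly on compact sets. Thus $g$ is meromorphic in $\C$, its poles are among the zeros of $\Phi$, and $g(\bar m)=\overline{g(m)}$.

\medskip\noindent\emph{Step 3: inversion.}
Let $r:=1/\sqrt c$. The Joukowski map $m\mapsto z(m)$ takes the half-disk $\{|m|<r,\ \im m<0\}$ conformally onto the upper half-plane. Its inverse $\zeta\mapsto m_\zeta$ extends continuously and injectively to the real line. For $x\in I$ the point $m_x$ lies on the circle $|m|=r$, and for $x\in\R\setminus I$ it is real.

Both $G_\mu(z(m))$ and $g(m)$ are analytic in a punctured neighborhood of $0$, and they agree for small real $m$. By analytic continuation, $G_\mu(\zeta)=g(m_\zeta)$ for $\im\zeta>0$. As $g$ depends only on $a,b,q$, this proves (ii).

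The set $E:=\{x\in\R:\Phi(m_x)=0\}$ is finite, because $\Phi$ has finitely many zeros in the disk $|m|\le r$. The function $G_\mu$ extends continuously to $\R\setminus E$, so on this set $\mu$ has the density
\begin{equation}\label{f}
f(x)=-\frac1\pi\im g(m_x).
\end{equation}
Outside $I$ the point $m_x$ is real, and hence $f(x)=0$. The rest of $\mu$ consists of atoms in $E$.

If $a^2<4b$, then the zeros of $V$ are complex conjugates of modulus $1/\sqrt b$, which exceeds $r$ since $b<c$. Thus $\Phi$ has no zeros in $|m|\le r$, and $E$ is empty. This proves (iv).

\medskip\noindent\emph{Step 4: the density fills $I$.}
On the circle $|m|=r$ we have $2i\im g(m)=g(m)-g(r^2/m)$, and the right side is meromorphic in $\C\setminus\{0\}$. So either $f$ has finitely many zeros in $I$, which completes (iii), or $f\equiv0$.

Suppose that $f\equiv0$. Then $\mu$ has finite support, so the power series $w(\cdot,u)$, $u\in\supp\mu$, span a finite-dimensional space. This space contains $1=\int w(\cdot,u)\mu(du)$. It is invariant under the operator
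$$
T:=m+V(m)D_{q,m},
$$
because \eqref{qde} reads $Tw(\cdot,u)=u\,w(\cdot,u)$. On the other hand,
$$
Tm^n=(1+b[n]_q)\,m^{n+1}+\text{terms of lower degree}.
$$
Since $0\le[n]_q\le1/(1-\max\{q,0\})$, the assumption on $b$ gives $1+b[n]_q>0$. Thus $T^n1$ is a polynomial of degree exactly $n$ for every $n$, and the space cannot be finite-dimensional. This contradiction ends the proof.
\end{proof}

\begin{rem}
The polynomial $T^n1$ is the $n$-th moment of $w(m,u)\mu(du)$. So Step 4 uses the $q$-version of the familiar recursion for moments of exponential operators and exponential families, compare \cite{May,Mor}. The matrix of $T$ is, up to normalization, that of the Al-Salam--Chihara recurrence used in \cite{BI}. We needed only the fact that $T$ raises degrees by one.
\end{rem}

\section{Free Exponential Families and Explicit Densities}

This section connects \eqref{G} with known formulas. Nothing in it is used in the proof of Theorem \ref{T}, whose assumptions we keep.

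\subsection{The Case $q=0$}
Only the term $n=0$ of \eqref{G} survives. We get $G_\mu(m+V(m)/m)=m/V(m)$, which is the relation used in \cite[Section 4]{BI} and \cite{Bry}. For $x\in I$ we have $g(m_x)=1/(x-m_x)$ and $|x-m_x|^2=V(x)/c$. Hence \eqref{f} becomes the free Meixner density
$$
f(x)=\frac{\sqrt{4(1+b)-(x-a)^2}}{2\pi(1+ax+bx^2)}.
$$

\subsection{The Case $0<|q|<1$}
Factor $V(t)=(1-\alpha t)(1-\beta t)$. In terms of Jackson's integral
$$
\int_0^yF(t)\,d_qt:=(1-q)y\Sum q^nF(q^ny),\qquad \int_s^y:=\int_0^y-\int_0^s,
$$
the series in \eqref{G} is
$$
g(m)=\int_0^m\frac{(qt/m,\,qcmt;q)_\infty}{(\alpha t,\,\beta t;q)_\infty}\,d_qt .
$$
Ismail and Stanton \cite{IS02} used this integrand to represent the Al-Salam--Chihara polynomials as moments. The evaluation of Andrews and Askey \cite{AA}, see also \cite[Section 2.10]{GR}, states that
$$
\int_s^y\frac{(qt/s,\,qt/y;q)_\infty}{(\alpha t,\,\beta t;q)_\infty}\,d_qt
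=(1-q)(y-s)\,\frac{(q,\,qs/y,\,qy/s,\,\alpha\beta sy;q)_\infty}{(\alpha s,\,\alpha y,\,\beta s,\,\beta y;q)_\infty},
$$
provided that $sy\ne0$ and the denominator on the right is not zero.

Let $x=(a+2\sqrt c\cos\theta)/(1-q)$ with $0<\theta<\pi$, so that $m_x=re^{-i\theta}$. Here $\Phi(m_x)\neq0$: non-real zeros of $\Phi$ occur only when $a^2<4b$, and then they lie outside the circle $|m|=r$. With $y=m_x$ and $s=\overline{m_x}$, the integral above equals $2i\im g(m_x)$. Therefore \eqref{f} gives
$$
f(x)=\frac{(1-q)\sin\theta}{\pi\sqrt c}\,(q,\,b/c;q)_\infty
\left|\frac{(qe^{2i\theta};q)_\infty}{\Phi(re^{i\theta})}\right|^2 ,
$$
which is the Al-Salam--Chihara weight found in \cite{AI,AW}.

\end{document}
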